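# Near-Minimal Counterfactuals with Normalizing Flows: Transporting Bounded Densities with Nearly Linearly Many Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalizing flow turns the search for close and realistic counterfactuals into an optimal transport problem. Both measures in this problem have densities at most $\Lambda$ relative to the base distribution. We prove that such problems have an approximation scheme without a curse of dimensionality, for every log-concave base on $\mathbb R^N$ and every bounded cost that increases with distance up to a range $r$. The algorithm moves a given point using $\exp(\mathrm{poly}(\log\Lambda,1/\varepsilon))\,N\log^2(2N)$ evaluations of the two densities. It matches the optimal plan up to errors $\varepsilon$ in the cost and the target marginal, and $\varepsilon r$ in distance. The densities need only be measurable, and the dependence on $N$ is optimal up to logarithms. For a standard Gaussian base or the unit cube, Wasserstein distances can be estimated to a fixed additive error with a number of evaluations independent of $N$. For any classifier, an accurate flow therefore yields counterfactuals that are nearly minimal on average, in base-space distance, among equally plausible ones. The constants are far too large for practical use.

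## 1. Introduction

A distance can be measured without a ruler. A diffusing particle with spread $\sigma$ crosses a wall at distance $t$ with probability roughly $e^{-t^2/2\sigma^2}$. The frequency of crossings therefore reveals the distance, and the number of trials needed does not depend on the dimension. In this paper, we show that the same principle solves entire optimal transport problems.

Our motivation comes from explainability. Dombrowski, Gerken and Kessel (2021) proposed to estimate the *minimal counterfactual* of a data point, its closest on-manifold neighbor in a target class, by gradient ascent in the base space of a normalizing flow. Their analysis concerns the direction of each step. It leaves open whether the result is close to minimal, and whether base-space coordinates make this global problem tractable at all.

We answer the second question for a quantitative form of the on-manifold requirement: no region may receive counterfactuals more than $\Lambda$ times as often as it receives data. Minimality then becomes an optimal transport problem between two arbitrary measures with bounded density relative to the base.

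We establish the following results.

- For a log-concave base, fixed $\Lambda$ and fixed accuracy, this problem can be solved approximately with $O(N\log^2N)$ density evaluations per transported point (Theorem 1). The guarantee is relative to the optimum of the given instance. In the worst case $\Omega(N)$ evaluations are necessary (Theorem 2).
- For a standard Gaussian or uniform base, the Wasserstein distance between two such probability measures can be estimated additively with a dimension-independent number of evaluations (Corollary 1).
- A flow with small KL divergence from the data gives counterfactuals whose plausibility and average cost are near-optimal for every classifier, using only its decisions (Corollary 2).

## 2. Counterfactual Explanations

Let $p_X$ be the data distribution on $\mathbb R^N$, with support $S$. A flow is a diffeomorphism $g$ of $\mathbb R^N$ which pushes a base distribution $q$ forward to a model $q_X$. Throughout, $q$ has a log-concave density. We measure distances in the base space,
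$$d(x,x')=|g^{-1}(x)-g^{-1}(x')|.$$
This is the geodesic distance on $\mathbb R^N$ of the metric induced by the flow.

Let $\Gamma$ be the set of inputs to be explained. Let $\Delta$ be the set on which the classifier predicts the target class with the required confidence. Both are arbitrary Borel sets. A *rule* is a randomized map sending $x$ to a point $x'\in\Delta$ or to a refusal $\bot$, which lies at infinite distance from every point. The rule is *$\Lambda$-plausible* if, for $x\sim p_X$,
$$\mathbb P(x\in\Gamma,\ x'\in E)\le\Lambda\,p_X(E)\qquad\text{for all Borel }E\subset\mathbb R^N.\tag{1}$$
Taking $E=S^c$ shows that such a rule stays on the data manifold. Condition (1) also prevents it from sending many inputs to a tiny adversarial pocket of $S$.

A *cost of range $r>0$* is a nondecreasing function $c:[0,\infty]\to[0,1]$ with $c(t)=1$ for $t>r$. We put $c(t)=c(0)$ for $t<0$. For example, $c(t)=\mathbf 1\{t>r\}$ counts the inputs that get no counterfactual within the budget $r$. The choice $c(t)=\min(t/r,1)^p$ gives a truncated $p$-th moment. We look for a $\Lambda$-plausible rule of least expected cost.

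In the base space, this leads to the following problem. We can evaluate two Borel functions
$$a,b:\mathbb R^N\to[0,\Lambda],\qquad\Lambda\ge2.$$
They define measures $\mu=aq$ and $\nu=bq$, and we assume $|\mu|:=\mu(\mathbb R^N)\le1$. For a randomized map $Z\mapsto Z'\in\mathbb R^N\cup\{\bot\}$, we write $\mathbb P_\mu$ and $\mathbb E_\mu$ for integration over its randomness and over $Z$ with respect to $\mu$. The map is *admissible* if $\mathbb P_\mu(Z'\in E)\le\nu(E)$ for all Borel $E\subset\mathbb R^N$. We define
$$\mathrm{OPT}=\inf_{\text{admissible}}\ \mathbb E_\mu\,c(|Z'-Z|).\tag{2}$$
If $\mu$ and $\nu$ are probability measures, the admissible maps that never refuse are exactly their couplings.

## 3. Construction of Counterfactuals

The construction replaces (2) by a linear program in which no distances appear. Fix an internal accuracy $\theta\le1/100$ such that $1/\theta$ is an integer, and put
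$$\ell=\log(\Lambda/\theta),\qquad\rho=\theta^{-3}\sqrt\ell,\qquad\sigma=r/\rho.$$
For $i=1,\dots,1/\theta$, define gains and capacities
$$G_i=1-c\big((i-1)\theta r\big),\qquad M_i=\exp\big(\tfrac12(i+1)^2\theta^2\rho^2\big),\qquad M=\sum_iM_i.$$
Note that $M\ge\Lambda$, and that $L:=\log(M/\theta)$ satisfies $1\le L\le2\rho^2$.

**The noise channel.** Let $\mathcal N$ be the standard Gaussian measure on $\mathbb R^N$. Let $R$ be the joint law of $(Y,Z)$, where $Z\sim q$ and $Y=Z+\sigma\xi$ with an independent $\xi\sim\mathcal N$. Write $R_Y$ for the law of $Y$. The posterior of $Z$ is
$$K_y(dz)\propto e^{-|z-y|^2/2\sigma^2}q(dz).$$
We put $a_\sigma(y)=\int a\,dK_y$.

Caffarelli's contraction theorem says that the Brenier map from $\mathcal N$ to a probability measure with log-concave density relative to $\mathcal N$ is $1$-Lipschitz (Caffarelli, 2000; Fathi et al., 2020). After rescaling, it gives a $\sigma$-Lipschitz map $\Theta_y$ which pushes $\mathcal N$ to $K_y$. As a Brenier map between densities, $\Theta_y$ is invertible almost everywhere and can be chosen measurably in $y$ (Villani, 2009). For $q=\mathcal N$, it is simply
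$$\Theta_y(x)=\frac{y}{1+\sigma^2}+\frac{\sigma x}{\sqrt{1+\sigma^2}}.$$

**The linear program.** For functions $w_i(y,z)$ with sum $w$, define
$$m(y)=\int w(y,z)\,K_y(dz),\qquad n(z)=\mathbb E\,w(z+\sigma\xi,z).$$
The measure $wR$ has marginals $mR_Y$ and $nq$. Let
$$\mathrm{LP}=\sup\Big\{\sum_iG_i\int w_i\,dR\ :\ 0\le w_i\le M_i,\ \ m\le a_\sigma,\ \ n\le b\ \text{ a.e.}\Big\}.\tag{3}$$
Thus a move of length about $i\theta r$ is represented by a density at most $M_i$. Lemma 2 below provides an approximate solution $(w_i)$ together with unbiased estimators of its values.

**The algorithm.** On input $Z$, proceed as follows.

1. *Blur.* Draw $Y=Z+\sigma\xi$.
2. *Decide.* By averaging fresh samples, compute nonnegative estimates $\hat m,\hat a$ of $m(Y),a_\sigma(Y)$ with mean absolute errors at most $\theta^2$. Continue with probability $\min\{1,\hat m/\max(\hat a,\theta)\}$. Otherwise refuse.
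3. *Steer.* Apply the procedure of Lemma 3 below to $U=\Theta_Y^{-1}(Z)$, with
$$u=\frac{a\circ\Theta_Y}{\Lambda},\qquad v=\frac{w(Y,\Theta_Y(\cdot))}{M}.$$
If it returns a point $U'$, put $Z'=\Theta_Y(U')$. Otherwise refuse.
4. *Check.* Refuse if $b(Z')=0$ or $|Z'-Z|>(1+C_1\theta)r$. Otherwise return $Z'$. The absolute constant $C_1$ is fixed in Supplement A.4.

The blur has length about $\sigma\sqrt N$, which can be much larger than $r$. Step 3 cancels it by reusing the noise that leads from $Y$ back to $Z$.

## 4. Theoretical Analysis

We write $C$ for absolute constants, $\log_+=\max(\log,0)$, and
$$Q(\Lambda,\varepsilon)=\exp\big((\varepsilon^{-1}\log\Lambda)^C\big).$$
The base $q$, the cost $c$, its range $r$ and the bound $\Lambda$ are known to the algorithm.

**Theorem 1.** *Let $q$ be a log-concave probability density on $\mathbb R^N$. Let $a,b:\mathbb R^N\to[0,\Lambda]$ be Borel with $\int a\,dq\le1$ and $\Lambda\ge2$. Let $c$ be a cost of range $r$, and let $0<\varepsilon<1/2$. For a suitable $\theta$ of order $\varepsilon$, the algorithm makes at most $Q(\Lambda,\varepsilon)\,N\log^2(2N)$ evaluations of $a$ and $b$, and has the following properties.*

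1. *Either $Z'=\bot$, or $b(Z')>0$ and $|Z'-Z|\le(1+\varepsilon)r$.*
2. *$\mathbb P_\mu(Z'\in E)\le\nu(E)+\varepsilon$ for every Borel $E\subset\mathbb R^N$.*
3. *There is a number $V$ with*
$$\mathbb E_\mu\,c\big(|Z'-Z|-\varepsilon r\big)\ \le\ V\ \le\ \mathrm{OPT}+\varepsilon.\tag{4}$$
*It can be estimated to error $\varepsilon$, with probability $1-\delta$, from $Q(\Lambda,\varepsilon)\log(2/\delta)$ evaluations.*

*For $q=\mathcal N$, the algorithm uses at most $Q(\Lambda,\varepsilon)\,N^2\log^2(2N)$ elementary real operations and scalar random draws.*

For a general log-concave base, we bound only the number of evaluations. The bounds do not depend on $r$, so the theorem applies equally at arbitrarily small distances.

The proof rests on three lemmas, which are proved in Supplements A.1–A.3 and combined in A.4. The first says that short moves give small densities.

**Lemma 1.** $\mathrm{LP}\ge|\mu|-\mathrm{OPT}-\theta$.

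The second says that the infinite-dimensional program (3) can be solved locally, at a price independent of $N$.

**Lemma 2.** *There are randomized procedures $\hat w_i(y,z)\in[0,M_i]$, using $\exp((L/\theta)^C)$ evaluations, whose means $w_i=\mathbb E\hat w_i$ satisfy*
$$\int(m-a_\sigma)_+\,dR_Y+\int(n-b)_+\,dq\le C\theta,\qquad\sum_iG_i\int w_i\,dR\ge\mathrm{LP}-C\theta.$$

The third converts small densities back into short moves. A *coin* for a function $v:\mathbb R^N\to[0,1]$ returns, at any requested point $x$, an independent Bernoulli variable of mean $v(x)$. We write $\bar v=\int v\,d\mathcal N$.

**Lemma 3.** *Given coins for $u,v:\mathbb R^N\to[0,1]$, there is a procedure $U\mapsto U'\in\mathbb R^N\cup\{\bot\}$ which always uses at most $e^L(L/\theta)^CN\log^2(2N)$ tosses and has the following property. Suppose that $\bar u,\bar v\ge e^{-L}$ and $U\sim u\mathcal N/\bar u$. Then the law of $U'$ is within $C\theta$ of $v\mathcal N/\bar v$ in total variation. Moreover, with probability at least $1-C\theta$, we have $U'\neq\bot$ and*
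$$|U'-U|\le\sqrt{2\log_+\frac{u(U)}{\bar u}}+\sqrt{2\log_+\frac{v(U')}{\bar v}}+C\Big(\frac L\theta\Big)^{1/4}.\tag{5}$$

To leading order, Lemma 1 turns a distance $t$ into a density $e^{t^2/2\sigma^2}$, and Lemma 3 turns a density $w$ into a distance $\sigma\sqrt{2\log w}$. These conversions are inverse to each other, which is why no constant factor is lost.

Neither the factor $N$ nor the dependence on $\Lambda$ can be removed, as we show in Supplement A.5.

**Theorem 2.** *Let $q=\mathcal N$ and $\varepsilon=1/100$. Suppose an algorithm satisfies part 2 of Theorem 1 and $\mathbb E_\mu c(|Z'-Z|-\varepsilon r)\le\mathrm{OPT}+\varepsilon$ on all instances. Then it makes at least $\max(N/50-4,\ \Lambda/2-2)$ evaluations in the worst case.*

## 5. Applications

**Wasserstein distances.** Let $W_p(\mu,\nu)$ be the least value of $(\mathbb E|Z'-Z|^p)^{1/p}$ over all couplings of $\mu$ and $\nu$. The following is proved in Supplement A.6.

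**Corollary 1.** *Let $q$ be standard Gaussian or uniform on $[0,1]^N$. Let $\mu=aq$ and $\nu=bq$ be probability measures with $a,b\le\Lambda$. Fix $1\le p<\infty$, and let $0<\varepsilon<1/2$ and $0<\eta<1$. The constant in $Q$ may now depend on $p$.*

1. *With probability $0.99$, the distance $W_p(\mu,\nu)$ can be estimated to additive error $\varepsilon$ from $Q(\Lambda,\varepsilon)$ evaluations.*
2. *A preprocessing step with $Q(\Lambda,\varepsilon)\log^2(2/\eta)$ evaluations produces, with probability $0.99$, a randomized map $Z\mapsto Z'\in\mathbb R^N$ such that, for $Z\sim\mu$,*
$$\mathrm{TV}(\mathrm{law}(Z'),\nu)\le\varepsilon,\qquad\big(\mathbb E|Z'-Z|^p\big)^{1/p}\le(1+\varepsilon)W_p(\mu,\nu)+\eta.$$
*Each use of the map takes at most $Q(\Lambda,\varepsilon)\,N\log^2(2N)$ evaluations.*

**Diffeomorphic explanations.** Let $\mathrm{OPT}_X$ be the infimum of $\mathbb E[\mathbf 1_\Gamma(x)\,c(d(x,x'))]$ over all $\Lambda$-plausible rules, for $x\sim p_X$. We run the algorithm with
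$$a=\mathbf 1_\Gamma\circ g,\qquad b=\Lambda\,\mathbf 1_\Delta\circ g,\qquad Z=g^{-1}(x),$$
and return $x'=g(Z')$ unless it refuses.

**Corollary 2.** *Let $g$ be any flow with log-concave base, let $\Lambda>0$ and $0<\varepsilon<1/2$, and put*
$$\varepsilon'=\varepsilon+(\Lambda+2)\sqrt{\mathrm{KL}(p_X,q_X)/2}.$$
*The resulting rule tests membership in $\Gamma$ and $\Delta$ at most $Q(\Lambda+2,\varepsilon)\,N\log^2(2N)$ times. It returns a point of $\Delta$ or refuses. For $x\sim p_X$ and all Borel $E$,*
$$\mathbb P(x\in\Gamma,\ x'\in E)\le\Lambda p_X(E)+\varepsilon',\qquad\mathbb E\big[\mathbf 1_\Gamma(x)\,c(d(x,x')-\varepsilon r)\big]\le\mathrm{OPT}_X+\varepsilon'.$$

The proof is in Supplement A.7. We note three consequences, in which all events are intersected with $\{x\in\Gamma\}$.

- *Data manifold.* The counterfactual lies outside $S$ with probability at most $\varepsilon'$.
- *Generalization.* If a second classifier rejects a subset of $\Delta$ of data mass $\eta$, it rejects the counterfactual with probability at most $\Lambda\eta+\varepsilon'$.
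- *Model manipulation.* Suppose an adversary alters $\Delta$ on a set of data mass $\eta$, which allows arbitrary changes off the manifold. The output lies outside the original $\Delta$ with probability at most $\Lambda\eta+\varepsilon'$. The cost bound grows by at most $\Lambda\eta$, because any competing rule can refuse whenever it lands in the altered set.

## 6. Related Works

Gradient ascent in the base space was developed further by Dombrowski et al. (2022) and Winkler et al. (2026). Wielopolski et al. (2024) impose plausibility through the density of a flow, and De Lara et al. (2024) define counterfactuals through optimal transport. For worst-case inputs, nearest counterfactuals are hard even to approximate (Artelt et al., 2026). Fawzi et al. (2018) used Gaussian isoperimetry in a latent space to show that nearby points of another class exist.

The closest earlier results concern computational concentration of measure (Etesami et al., 2020) and algorithmic transport (Beigi et al., 2025). The latter work asks for transport maps of small or optimal cost that are computable in time polynomial in the dimension. From a product source, it attains the Knothe–Rosenblatt cost, which is not optimal in general. For Gaussian sources, it attains Talagrand's entropy bound. Theorem 1 requires bounded densities, but it approaches the optimum itself and lets both measures be arbitrary within that class. We know of no earlier approximation scheme for this class with polynomial dependence on the dimension.

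Empirical measures converge in Wasserstein distance at rates that deteriorate with the dimension (Fournier & Guillin, 2015). Smoothness improves estimation rates, with constants that can be exponential in the dimension (Vacher et al., 2021). Those sample-based guarantees are not directly comparable to ours, since we evaluate densities. Dimension-free estimation of a geometric quantity from noisy pairs of queries appears in surface area testing (Kothari et al., 2014).

Several ingredients are borrowed. The link between entropy and transport at small noise underlies the Schrödinger problem (Léonard, 2014). Lemma 2 adapts auctions (Bertsekas, 1988), local algorithms for packing programs (Kuhn et al., 2006), and their simulation by queries (Parnas & Ron, 2007). Lemma 3 makes algorithmic Lehec's (2013) proof of Talagrand's inequality, which uses Föllmer's (1985) process. It estimates the drift by rejection sampling as in He et al. (2024), controls discretization by monotonicity as in Conforti et al. (2025), and reuses noise as in Wu & De la Torre (2023). Theorem 2 uses standard counting arguments. Our contribution is the two-sided, dimension-free reduction of (2) to (3), and the approximation scheme that follows from it.

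## 7. Conclusion

In the base space of an accurate flow, plausible counterfactuals of near-minimal average cost can be found for every classifier. At fixed plausibility and accuracy, the number of queries is nearly linear in the dimension. The reason is that transport between bounded densities is equivalent, up to small errors, to a linear program that can be solved locally.

The guarantees hold on average over the data and refer to base-space distance. The factor $Q$ is very large, and we report no experiments. It remains open whether $Q$ can be made polynomial in $\Lambda$ and $1/\varepsilon$.

## References

- Artelt, A., Olsen, M., Tierney, K. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.
- Beigi, S., Etesami, O., Mahmoody, M., Najafi, A. New algorithmic directions in optimal transport and applications for product spaces. arXiv:2509.21502, 2025.
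- Bertsekas, D. The auction algorithm: a distributed relaxation method for the assignment problem. *Ann. Oper. Res.*, 1988.
- Caffarelli, L. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*, 2000.
- Conforti, G., Durmus, A., Gentiloni Silveri, M. KL convergence guarantees for score diffusion models under minimal data assumptions. *SIAM J. Math. Data Sci.*, 2025.
- De Lara, L., González-Sanz, A., Asher, N., Risser, L., Loubes, J.-M. Transport-based counterfactual models. *JMLR*, 2024.
- Dombrowski, A.-K., Gerken, J. E., Kessel, P. Diffeomorphic explanations with normalizing flows. *ICML INNF+ Workshop*, 2021.
- Dombrowski, A.-K., Gerken, J. E., Müller, K.-R., Kessel, P. Diffeomorphic counterfactuals with generative models. arXiv:2206.05075, 2022.
- Etesami, O., Mahloujifar, S., Mahmoody, M. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020.
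- Fathi, M., Gozlan, N., Prod'homme, M. A proof of the Caffarelli contraction theorem via entropic regularization. *Calc. Var. PDE*, 2020.
- Fawzi, A., Fawzi, H., Fawzi, O. Adversarial vulnerability for any classifier. *NeurIPS*, 2018.
- Föllmer, H. An entropy approach to the time reversal of diffusion processes. In *Stochastic Differential Systems*, 1985.
- Fournier, N., Guillin, A. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Relat. Fields*, 2015.
- He, Y., Rojas, K., Tao, M. Zeroth-order sampling methods for non-log-concave distributions. *NeurIPS*, 2024.
- Kothari, P., Nayyeri, A., O'Donnell, R., Wu, C. Testing surface area. *SODA*, 2014.
- Kuhn, F., Moscibroda, T., Wattenhofer, R. The price of being near-sighted. *SODA*, 2006.
- Lehec, J. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Stat.*, 2013.
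- Léonard, C. A survey of the Schrödinger problem and some of its connections with optimal transport. *Discrete Contin. Dyn. Syst.*, 2014.
- Parnas, M., Ron, D. Approximating the minimum vertex cover in sublinear time and a connection to distributed algorithms. *Theor. Comput. Sci.*, 2007.
- Vacher, A., Muzellec, B., Rudi, A., Bach, F., Vialard, F.-X. A dimension-free computational upper-bound for smooth optimal transport estimation. arXiv:2101.05380, 2021.
- Villani, C. *Optimal Transport: Old and New*. Springer, 2009.
- Wielopolski, P., Furman, O., Stefanowski, J., Zięba, M. Probabilistically plausible counterfactual explanations with normalizing flows. *ECAI*, 2024.
- Winkler, L., Leaver-Fay, A., Kleinhenz, J., Kessel, P. Diffeomorphic optimization. arXiv:2607.00947, 2026.
- Wu, C. H., De la Torre, F. A latent space of stochastic diffusion models for zero-shot image editing and guidance. *ICCV*, 2023.

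## A. Proofs

### A.1. Proof of Lemma 1

Take an admissible map $Z\mapsto Z^*$, and put $Y=Z+\sigma\xi$ with $\xi$ independent of $(Z,Z^*)$. Let $F_i$ be the event
$$(i-1)\theta r<|Z^*-Z|\le i\theta r,$$
where distance zero is included in $F_1$. Since $c$ is nondecreasing and equals $1$ beyond $r$,
$$|\mu|-\mathbb E_\mu c(|Z^*-Z|)\le\sum_iG_i\,\mathbb P_\mu(F_i).\tag{6}$$

Fix $(Z,Z^*)$ in $F_i$ and put $s=|Z^*-Z|/\sigma\le i\theta\rho$. The likelihood ratio of $N(Z,\sigma^2I)$ to $N(Z^*,\sigma^2I)$ at $Y$ is
$$\exp\big(s^2/2-\langle\xi,Z^*-Z\rangle/\sigma\big).$$
Except with probability $e^{-\ell}\le\theta$, this is at most
$$e^{s^2/2+s\sqrt{2\ell}}=e^{-\ell}\,e^{(s+\sqrt{2\ell})^2/2}\le M_i/\Lambda,$$
where we used $\sqrt{2\ell}\le\theta\rho$.

Let $F_i'\subset F_i$ be the event on which the ratio is at most $M_i/\Lambda$. The law of $Z^*$ on $\mathbb R^N$ is at most $\Lambda q$. Hence, for every Borel set $E$ of pairs,
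$$\mathbb P_\mu\big(F_i',\ (Y,Z^*)\in E\big)\le\frac{M_i}\Lambda\int\mathbb P\big((z+\sigma\xi,z)\in E\big)\,\Lambda\,q(dz)=M_iR(E).$$
The measure on the left therefore has a density $w_i\le M_i$ relative to $R$.

The events $F_i'$ are disjoint. So the marginals of $wR$ are bounded by the laws of $Y$ and $Z^*$, and hence by $a_\sigma R_Y$ and $bq$. Thus $(w_i)$ is feasible for (3). Its value is $\sum_iG_i\mathbb P_\mu(F_i')$, which is at least the right side of (6) minus $\theta$. Taking the supremum over admissible maps proves the lemma. $\square$

### A.2. Proof of Lemma 2

**The auction.** Put
$$\lambda=L/\theta,\qquad h=\theta/\lambda,\qquad T=\lceil\lambda^2/\theta^2\rceil,$$
so that $\lambda/(hT)\le\theta$. Let $\chi(x)=\min(1,x_+)$. Starting from the prices $\varphi_0(y)=2$ and $\psi_0(z)=0$, define
$$w_{i,t}(y,z)=M_i\exp\big(-\lambda(\varphi_t(y)+\psi_t(z)-G_i)_+\big),\tag{7}$$
$$\varphi_{t+1}=\Big(\varphi_t-h\,\chi\Big(\frac{a_\sigma-m_t}\theta\Big)\Big)_+,\qquad\psi_{t+1}=\psi_t+h\,\chi\Big(\frac{n_t-b-\theta}\theta\Big).\tag{8}$$
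Here $m_t,n_t$ are the marginal densities of $w^t=\sum_iw_{i,t}$.

The prices $\varphi_t$ decrease and the prices $\psi_t$ increase. Wherever $\varphi_t+\psi_t\ge2$, we have $w^t\le Me^{-\lambda}\le\theta$. It follows that $w^0\le\theta$, and that $\psi_t(z)$ stops moving once it reaches $2$. So $0\le\varphi_t\le2$ and $0\le\psi_t\le3$.

**Two invariants.** We claim that
$$m_t\le e^\theta a_\sigma+\theta,\qquad n_t\ge e^{-\theta}b\ \text{ on }\{\psi_t>0\}.\tag{9}$$
Both hold at $t=0$, and we argue by induction.

- If $m_t(y)\ge a_\sigma(y)$, then $\varphi_t(y)$ does not move, so $m_{t+1}(y)\le m_t(y)$. Otherwise $m_{t+1}(y)\le e^{\lambda h}m_t(y)\le e^\theta a_\sigma(y)$.
- If $\psi_t(z)$ moves, then $n_t(z)>b(z)$, so $n_{t+1}(z)\ge e^{-\theta}b(z)$. If it does not move, then $n_{t+1}(z)\ge n_t(z)$.

This proves (9). In particular,
$$\int w^t\,dR\le2,\qquad\int(m_t-a_\sigma)_+\,dR_Y\le3\theta.\tag{10}$$

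**Few unbalanced rounds.** Write $\operatorname{avg}$ for the average over $0\le t<T$. For each $y$, at most $3/h$ rounds have both $\varphi_t(y)>0$ and $m_t(y)\le a_\sigma(y)-\theta$. Indeed, each such round lowers the price by $h$ or sets it to zero. Therefore
$$\operatorname{avg}\int\varphi_t(a_\sigma-m_t)\,dR_Y\le2\theta+\frac6{hT}\le C\theta.\tag{11}$$

Likewise, for each $z$, at most $3/h$ rounds have $n_t(z)\ge b(z)+2\theta$. To bound the size of these overflows, observe that
$$w^{t+1}-w^t\le\big(e^{\lambda(\varphi_t-\varphi_{t+1})}-1\big)w^t\le2\lambda(\varphi_t-\varphi_{t+1})w^t.$$
Summing over $t$, and using (9) and $\sum_t(\varphi_t-\varphi_{t+1})\le2$, gives
$$\int\sup_tn_t\,dq\le\theta+2\lambda\int\sum_t(\varphi_t-\varphi_{t+1})m_t\,dR_Y\le9\lambda.$$
Consequently,
$$\operatorname{avg}\int(n_t-b)_+\,dq\le2\theta+\frac{27\lambda}{hT}\le C\theta.\tag{12}$$

**Near-optimality.** Fix $t$ and put $x_i=\varphi_t+\psi_t-G_i\le5$. Since the prices are nonnegative, every feasible solution of (3) has value at most
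$$\int\varphi_ta_\sigma\,dR_Y+\int\psi_tb\,dq+\sum_i\int M_i(-x_i)_+\,dR.$$
By (7), $M_i(-x_i)_+=-x_iw_{i,t}+(x_i)_+w_{i,t}$. Hence
$$\mathrm{LP}-\sum_iG_i\int w_{i,t}\,dR\le\int\varphi_t(a_\sigma-m_t)\,dR_Y+\int\psi_t(b-n_t)\,dq+\sum_i\int(x_i)_+w_{i,t}\,dR.$$
The first term on the right is controlled on average by (11). The second is at most $6(e^\theta-1)$, by (9) and (10). For the third, we separate $x_i\le\theta$ from $x_i>\theta$ and obtain the bound $2\theta+5Me^{-\lambda\theta}=7\theta$.

Together with (10), (12) and convexity, this shows that the functions $\bar w_i=\operatorname{avg}w_{i,t}$ satisfy both inequalities of the lemma.

**Local evaluation.** We estimate the prices recursively, using $s$ samples at each level. To estimate $\varphi_{t+1}(y)$, draw $z_1,\dots,z_s\sim K_y$ and evaluate each $a(z_j)$. Estimate $\varphi_t(y)$ and each $\psi_t(z_j)$. Then insert these estimates into (7) and (8), replacing integrals by sample averages. Estimate $\psi_{t+1}(z)$ in the same way, using $b(z)$ and samples $y_j\sim N(z,\sigma^2I)$. An estimate at level $t$ uses at most $(s+1)^t$ evaluations.

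Let $e_t$ be the supremum, over all points, of the mean absolute error of either price estimate. Then $e_0=0$. As a function of each price, $w^t$ is $\lambda M$-Lipschitz and takes values in $[0,M]$. Also $a\le M$. Therefore
$$e_{t+1}\le e_t+\frac h\theta\Big(2\lambda Me_t+\frac{2M}{\sqrt s}\Big)\le3M\Big(e_t+\frac1{\sqrt s}\Big).$$
Thus $e_t\le2(3M)^T/\sqrt s$ for $t\le T$. We can choose $s$ with $\log s\le CTL$ so that $2\lambda Me_t\le\theta$ for all these $t$.

Define $\hat w_i(y,z)$ by drawing $t$ uniformly from $\{0,\dots,T-1\}$ and inserting the estimated prices into (7). Then $\hat w_i\in[0,M_i]$, and $\sum_i|\mathbb E\hat w_i-\bar w_i|\le\theta$ everywhere. Both inequalities therefore persist for $w_i=\mathbb E\hat w_i$. The number of evaluations is at most $\exp(CT^2L)$. $\square$

### A.3. Proof of Lemma 3

**The Föllmer process.** Let $(U_t)_{0\le t\le1}$ have density $v(U_1)/\bar v$ relative to standard Brownian motion started at zero. Then $U_1\sim v\mathcal N/\bar v$, and given $U_1$ the path is a Brownian bridge. For $t<1$, put
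$$H_t(x)=\mathbb E\,v(x+\sqrt{1-t}\,\xi),\qquad\beta_t=\nabla\log H_t(U_t)=\frac{\mathbb E[U_1-U_t\mid U_t]}{1-t}.$$

We use the following standard facts (Föllmer, 1985; Lehec, 2013). The process is Markov and solves $dU_t=\beta_t\,dt+dB_t$ for a Brownian motion $B$. The drift $(\beta_t)_{t<1}$ is a martingale, and
$$\mathbb E\int_0^1|\beta_t|^2dt=2\,\mathrm{KL}(v\mathcal N/\bar v,\mathcal N)\le2L.$$
With $A_t=\int_0^t|\beta_s|^2ds$, Itô's formula gives
$$\log\frac{H_t(U_t)}{\bar v}=\int_0^t\beta_s\cdot dB_s+\frac{A_t}2.\tag{13}$$

The vector $(U_1-U_t)/\sqrt{1-t}$ has density at most $e^L$ relative to $\mathcal N$. Since $\mathbb Ee^{|\xi|^2/4}=2^{N/2}$, Jensen's inequality yields
$$\mathbb E|U_1-U_t|^2\le(1-t)D,\qquad D:=2N+4L.\tag{14}$$

**Transcripts.** Put
$$\kappa=\frac{\theta^2}{4L},\qquad t_j=1-(1-\kappa)^j,\qquad h_j=t_{j+1}-t_j=\kappa(1-t_j).$$
Let $J$ be the least integer with $1-t_J\le\theta^2/D$, and let $k=\lceil J\kappa D/\theta^2\rceil$.

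A *probe* at $(t,x)$ draws points $x+\sqrt{1-t}\,\xi$ until the coin for $v$ accepts one. The accepted point has the law of $U_1$ given $U_t=x$. The expected number of tosses is $1/H_t(x)$.

A *transcript* records:

- the points $U_{t_0}=0,U_{t_1},\dots,U_{t_J}$;
- $k$ independent probes at each $(t_j,U_{t_j})$ with $j<J$;
- a final probe at $(t_J,U_{t_J})$, whose result is the endpoint $U_1$.

It also records the number of tosses in each probe. Let $\hat\beta_j$ be the average of $(\text{probe}-U_{t_j})/(1-t_j)$ over the $k$ probes at time $t_j$. Define the *innovations* $\zeta_j$ by
$$U_{t_{j+1}}=U_{t_j}+h_j\hat\beta_j+\sqrt{h_j}\,\zeta_j.\tag{15}$$

In an *ideal* transcript, the points come from the Föllmer process, and we identify the final probe with its endpoint. In a *simulated* transcript, the points are generated by (15) from independent $\zeta_j\sim\mathcal N$.

**The two laws are close.** In the ideal transcript, $\hat\beta_j$ has conditional mean $\beta_{t_j}$ given the path. Put $e_j=\mathbb E|\beta_{t_j}|^2$. For $t_j\le t\le t_{j+1}$, the martingale property and (14) give
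$$\mathbb E|\beta_t-\hat\beta_j|^2\le e_{j+1}-e_j+\frac D{k(1-t_j)}.$$
Since $\mathbb E|\beta_t|^2$ is nondecreasing, $\sum_{j\ge0}h_je_j\le2L$. Using $h_j=h_{j+1}/(1-\kappa)$, we obtain
$$\mathcal E:=\sum_{j<J}\int_{t_j}^{t_{j+1}}\mathbb E|\beta_t-\hat\beta_j|^2dt\le\frac{2L\kappa}{1-\kappa}+\frac{J\kappa D}k\le2\theta^2.\tag{16}$$

The probes have the same conditional laws in both transcripts. Given the past, the next point is produced by a diffusion with drift $\beta_t$ in one and with constant drift $\hat\beta_j$ in the other. By Girsanov's theorem, data processing and the chain rule,
$$\mathrm{KL}(\text{ideal},\text{simulated})\le\mathcal E/2\le\theta^2.$$
Pinsker's inequality bounds their total variation distance by $\theta$.

**Displacement in an ideal transcript.** Define
$$F=U_1-\sum_{j<J}\sqrt{h_j}\,\zeta_j=\sum_{j<J}h_j\hat\beta_j+(U_1-U_{t_J}).$$
We collect four estimates.

1. By Cauchy–Schwarz, (14) and (16), $\mathbb E(|F|-\sqrt{A_{t_J}})_+\le3\theta$. Hence $|F|\le\sqrt{A_{t_J}}+1$ except with probability $3\theta$.
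2. The stochastic integral in (13) has second moment at most $2L$. At time $t_J$, it is at least $-\sqrt{2L/\theta}$ except with probability $\theta$.
3. Given $U_{t_J}$, the endpoint has density $v/H_{t_J}(U_{t_J})$ relative to a probability measure. Hence $H_{t_J}(U_{t_J})\le v(U_1)/\theta$ except with probability $\theta$.
4. We have $\mathbb E[1/H_t(U_t)]=1/\bar v\le e^L$. So the number of tosses is at most $(Jk+1)e^L/\theta$ except with probability $\theta$.

Inserting the second and third estimates into (13) gives
$$A_{t_J}\le2\log\frac{v(U_1)}{\bar v}+2\log\frac1\theta+2\sqrt{\frac{2L}\theta}.$$
Therefore, except with probability $6\theta$, an ideal transcript respects the toss budget in the fourth estimate and satisfies
$$|F|\le\sqrt{2\log_+\frac{v(U_1)}{\bar v}}+C\Big(\frac L\theta\Big)^{1/4}.\tag{17}$$
Both properties depend only on the transcript. Everything above applies to $u$ as well, with the same grid.

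**The procedure.** Given $U$, sample a Brownian bridge from $0$ to $U$ at the times $t_j$. Make the probes for $u$ at times $t_j$ with $j<J$. This gives an ideal transcript for $u$ with endpoint $U$, so the final probe need not be made. Read off its innovations from (15).

Now run (15) for $v$ with these same innovations and fresh probes, and return the endpoint $U'$. Refuse as soon as either half would exceed its toss budget. Since $J\le1+\kappa^{-1}\log(D/\theta^2)$, the total budget has the stated size.

Consider the two runs without the budget. The innovations of the first are within $\theta$ of independent Gaussians in total variation. So the second transcript is within $\theta$ of a simulated one, and within $2\theta$ of an ideal one. Except with probability $14\theta$, both transcripts respect their budgets and satisfy (17). This proves the claim on the law of $U'$.

The innovations cancel in $U'-U$, which is therefore the difference of the two vectors $F$. This gives (5). $\square$

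### A.4. Proof of Theorem 1

Take $(w_i)$ from Lemma 2, and note that $\int w\,dR\le1+C\theta$. In Step 3, a coin for $u$ costs one evaluation. A coin for $v$ at $x$ is obtained by computing $\sum_i\hat w_i(Y,\Theta_Y(x))$ afresh and accepting with probability equal to this number divided by $M$.

**The decision step.** Let $\alpha(y)$ be the probability of continuing in Step 2, and put
$$\alpha_0=\min\{1,m/\max(a_\sigma,\theta)\}.$$
This expression is $1/\theta$-Lipschitz in each of $m$ and $a_\sigma$, so $|\alpha-\alpha_0|\le2\theta$. Distinguishing $a_\sigma\ge\theta$ from $a_\sigma<\theta$ shows that $|\alpha_0a_\sigma-m|\le(m-a_\sigma)_++\theta$.

Let $\mathcal G=\{y:a_\sigma(y)\ge\theta,\ m(y)\ge\theta\}$. Outside $\mathcal G$ we have $m\le(m-a_\sigma)_++\theta$. Lemma 2 now gives
$$\int|\alpha a_\sigma-m|\,dR_Y\le C\theta,\qquad\int_{\mathcal G^c}(m+\alpha a_\sigma)\,dR_Y\le C\theta.\tag{18}$$

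**The law of the output.** Under $\mathbb P_\mu$, the point $Y$ has law $a_\sigma R_Y$. Given $Y=y$ and the decision to continue, $Z$ has law $aK_y/a_\sigma(y)$. Hence $U\sim u\mathcal N/\bar u$. For $y\in\mathcal G$, both $\bar u=a_\sigma(y)/\Lambda$ and $\bar v=m(y)/M$ are at least $\theta/M=e^{-L}$. By Lemma 3, the conditional law of $Z'$ is then within $C\theta$ of $w(y,\cdot)K_y/m(y)$.

Together with (18), this shows that before Step 4,
$$\sup_E\Big|\mathbb P_\mu\big(Z'\ne\bot,\ (Y,Z')\in E\big)-\int_Ew\,dR\Big|\le C\theta.\tag{19}$$
Taking the second marginal and using Lemma 2, we obtain
$$\mathbb P_\mu(Z'\in E)\le\nu(E)+C\theta.\tag{20}$$

**The displacement.** For $Y\in\mathcal G$, we have
$$\frac{u(U)}{\bar u}\le\frac\Lambda\theta=e^\ell,\qquad\frac{v(U')}{\bar v}\le\frac{w(Y,Z')}\theta.$$
Our choice of $\rho$ gives $\sqrt{6\ell}\le\theta\rho$ and $(L/\theta)^{1/4}\le\theta\rho$. Since $\Theta_Y$ is $\sigma$-Lipschitz, (5) and (18) imply
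$$|Z'-Z|\le\sigma\sqrt{2\log_+(w(Y,Z')/\theta)}+C\theta r\tag{21}$$
on $\{Z'\ne\bot\}$, outside an event of mass $C\theta$.

Call $i$ *active* at $(y,z)$ if $w_i(y,z)\ge\theta^2w(y,z)$. There is always an active index. Let $G(y,z)$ be the largest $G_i$ over the active indices. The inactive ones contribute at most $\theta w$ to $w$, so
$$\int Gw\,dR\ge\sum_iG_i\int w_i\,dR-C\theta.\tag{22}$$

If $i$ is active, then $w/\theta\le M_i/\theta^3$. The square root in (21) is then at most
$$(i+1)\theta\rho+\sqrt{6\ell}\le(i+2)\theta\rho.$$
Thus (21) implies $|Z'-Z|\le(i-1)\theta r+C_1\theta r$ for every active $i$, where $C_1$ is an absolute constant. On this event,
$$1-c(|Z'-Z|-C_1\theta r)\ge G(Y,Z').$$
Combining this with (19) and (22) gives
$$\mathbb E_\mu\,c(|Z'-Z|-C_1\theta r)\le|\mu|-\sum_iG_i\int w_i\,dR+C\theta.\tag{23}$$

**Conclusion.** The distance test in Step 4 does not change the left side of (23). By (20), the test $b(Z')=0$ affects mass at most $C\theta$. So (20) and (23) hold for the final output, after enlarging $C$.

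Let $V$ be the right side of (23). Lemmas 1 and 2 give $V\le\mathrm{OPT}+C\theta$. For $(Y,Z)\sim R$, the random variable
$$a(Z)-\sum_iG_i\hat w_i(Y,Z)$$
lies in $[-M,M]$ and has mean $V$ minus a known constant. By Hoeffding's inequality, $CM^2\theta^{-2}\log(2/\delta)$ samples estimate $V$ to error $\theta$ with probability $1-\delta$. Choosing $\theta$ to be a sufficiently small multiple of $\varepsilon$ proves parts 1–3.

Step 2 uses $\lceil M^2\theta^{-4}\rceil$ samples. Step 3 uses at most $e^L(L/\theta)^CN\log^2(2N)$ tosses. Each sample or toss costs $\exp((L/\theta)^C)$ evaluations, and $L\le2\theta^{-6}\log(\Lambda/\theta)$. This gives the stated bounds. For $q=\mathcal N$, sampling from $K_y$ and applying $\Theta_y$ or its inverse take $O(N)$ operations, as does every other vector operation. $\square$

### A.5. Proof of Theorem 2

Suppose the algorithm makes at most $k$ evaluations. In both constructions $a=1$.

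**Dimension.** Let $e$ be a uniformly random unit vector, and take
$$b=2\cdot\mathbf 1\{\langle e,z\rangle\ge0\},\qquad c(t)=\mathbf 1\{t>4\}.$$
Reflecting the negative half-space is admissible, so $\mathrm{OPT}\le\mathbb P(\langle e,Z\rangle<-2)<0.023$. With probability at least $0.957$, the output therefore lies in the positive half-space and within distance $4.04$ of $Z$.

We also have $\mathbb P(\langle e,Z\rangle\le-1)>0.158$. So with probability at least $0.1$, the unit vector along $Z'-Z$ has inner product at least $1/5$ with $e$.

The input and the random choices of the algorithm are independent of $e$. Once they are fixed, there are at most $2^k$ possible outputs. Each has this inner product with probability at most $e^{-N/50}$, by the spherical cap bound. Hence $2^ke^{-N/50}\ge0.1$, and $k\ge N/50-4$.

**Density bound.** Partition $\mathbb R^N$ into $\lfloor\Lambda\rfloor$ cells of equal Gaussian mass. Let $b$ be $\lfloor\Lambda\rfloor$ times the indicator of a uniformly random cell. Take $c(t)=\mathbf 1\{t>r\}$, with $r$ so large that the independent coupling costs at most $0.01$ for every cell.

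The output must lie in the chosen cell with probability at least $0.97$. Fix the input and the random choices, and consider the run in which every evaluation of $b$ returns zero. Its queries and output meet at most $k+1$ cells, and the algorithm fails if any other cell is chosen. Hence $k+1\ge0.97\lfloor\Lambda\rfloor$, and $k\ge\Lambda/2-2$. $\square$

### A.6. Proof of Corollary 1

Constants may now depend on $p$. Write $W=W_p(\mu,\nu)$.

**A crude coupling.** Any two measures of equal mass $s\in(0,1]$, both bounded by $\Lambda q$, have a coupling $\pi$ with
$$\Big(\int|z-z'|^p\,d\pi\Big)^{1/p}\le Cs^{1/p}\sqrt{\log(\Lambda/s)}\le Cs^{1/(2p)}\sqrt{\log\Lambda}.\tag{24}$$

To see this for $q=\mathcal N$, normalize either measure and consider its Föllmer process. The process $\exp(-\frac12\int_0^t\beta\cdot dB-A_t/8)$ is a supermartingale. Together with (13) and $H_t/\bar v\le\Lambda/s$, this gives $\mathbb Ee^{A_1/8}\le\sqrt{\Lambda/s}$. Since $|U_1-B_1|^2\le A_1$, the normalized measure is within $C\sqrt{\log(\Lambda/s)}$ of $\mathcal N$ in $W_p$. The triangle inequality gives (24).

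For the cube, transfer the coupling through the coordinatewise Gaussian distribution function, which is $1$-Lipschitz. In both cases, taking $s=1$ shows that $W\le C\sqrt{\log\Lambda}$.

**Applying Theorem 1.** Use the cost $c(t)=\min(t/r,1)^p$ and an accuracy $\varepsilon_1$. Write $V(r)$ for the number in (4). Parts 1 and 3 give
$$\mathbb P(Z'=\bot)\le V(r)\le(W/r)^p+\varepsilon_1,\tag{25}$$
$$\mathbb E\big[|Z'-Z|^p;\ Z'\ne\bot\big]^{1/p}\le rV(r)^{1/p}+\varepsilon_1r\le W+2r\varepsilon_1^{1/p}.\tag{26}$$

**Part 1.** Let $\nu'$ be the law of the output restricted to $\mathbb R^N$. By part 2 of Theorem 1, $(\nu'-\nu)_+$ has mass at most $\varepsilon_1$. Keep each output with probability $d(\nu'\wedge\nu)/d\nu'$. This leaves a partial coupling of $\mu$ and $\nu$ whose missing mass is $s\le(W/r)^p+2\varepsilon_1$. Completing it by (24), and using (25) and (26), gives
$$rV(r)^{1/p}-r\varepsilon_1^{1/p}\le W\le rV(r)^{1/p}+\varepsilon_1r+Cs^{1/(2p)}\sqrt{\log\Lambda}.$$

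Take $r=C'\varepsilon^{-2}(\log\Lambda)^{3/2}$ with $C'$ large, and $\varepsilon_1=(\varepsilon/4r)^p$. Then $s^{1/p}\le C\sqrt{\log\Lambda}/r$, so the last term is at most $\varepsilon/4$. Thus $|W-rV(r)^{1/p}|\le\varepsilon/2$. Replacing $V(r)$ by the positive part of an estimate with error $\varepsilon_1$ adds at most $\varepsilon/4$.

**Part 2.** Put $\varepsilon_1=\varepsilon^{p+1}/4^{p+2}$. Let $r_0=C'\varepsilon^{-1}\sqrt{\log\Lambda}$, with $C'$ so large that $r_0\ge1$ and (25) gives $V(r_0)\le\varepsilon/8$. Estimate $V$ to error $\varepsilon_1$ at the radii $r_0,r_0/2,\dots$, down to the first one that is at most $\eta$. Within the stated budget, all estimates are correct with probability $0.99$.

Assume that they are, and let $r$ be the smallest radius whose estimate is at most $\varepsilon/2$. Either $r\le\eta$, or the estimate at $r/2$ exceeds $\varepsilon/2$. In the second case (25) gives $(2W/r)^p\ge\varepsilon/4$. In both cases,
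$$2r\varepsilon_1^{1/p}\le\varepsilon W+\eta.$$

Run the algorithm at radius $r$, and return $Z$ itself after a refusal. The cost bound follows from (26). By (25) and part 2 of Theorem 1, the output law is within $V(r)+\varepsilon_1\le\varepsilon$ of $\nu$ in total variation. $\square$

### A.7. Proof of Corollary 2

Let $\tau=\mathrm{TV}(p_X,q_X)$. By Pinsker's inequality, $\tau\le\sqrt{\mathrm{KL}(p_X,q_X)/2}$. Changing the input law from $q_X$ to $p_X$ changes the expectation of any $[0,1]$-valued quantity by at most $\tau$. Part 2 of Theorem 1 therefore gives
$$\mathbb P(x\in\Gamma,\ x'\in E)\le\Lambda q_X(E)+\varepsilon+\tau\le\Lambda p_X(E)+\varepsilon+(\Lambda+1)\tau.$$

Now take any $\Lambda$-plausible rule. It defines a measure $\pi$ on $\Gamma\times\Delta$ with marginals at most $p_X$ and $\Lambda p_X$. Its cost is $p_X(\Gamma)$ minus its *gain* $\int(1-c\circ d)\,d\pi$.

Let $\omega=d(p_X\wedge q_X)/dp_X$, and multiply $\pi$ by $\omega(x)\omega(x')$. This removes mass at most $(1+\Lambda)\tau$. The new marginals are at most $q_X|_\Gamma$ and $\Lambda q_X|_\Delta$. Pulled back by $g$, the new measure therefore defines an admissible map for (2), which refuses on the remaining mass.

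By (4), under $q_X$ the gain of our rule, computed with the shifted cost, is at least the competitor's original gain minus $\varepsilon+(1+\Lambda)\tau$. Returning to the input law $p_X$ loses at most $\tau$ more. Subtracting both gains from $p_X(\Gamma)$ and taking the infimum over competitors proves the cost bound. $\square$
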